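# EXPONENTIAL ACCELERATION OF THE PROXIMAL DIFFERENCE-OF-CONVEX ALGORITHM BY A MONOTONE LINE SEARCH FOR SMALL REGULARIZATION PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares problems with a penalty $\mu(\|x\|_1-h(x))$, where $h$ is convex and smooth away from the origin. We show that, for small $\mu$, a monotone line search along the proximal difference-of-convex direction can reduce the number of iterations exponentially. The search is Armijo backtracking from a long random trial step, performed once in every $O(\log(1/\mu))$ iterations. For noiseless sparse recovery with a proportional number of Gaussian measurements and a random initial point, it reaches root mean square error $\delta$ in $O(\log(1/\mu)\log(n/\delta))$ iterations with high probability, provided that $\mu\le(\delta/n)^C$. This holds for the $\ell_1$ and $\ell_{1-2}$ regularizers up to the $\ell_1$ phase transition, and for the logarithmic regularizer at a small constant sparsity ratio. On the same instances, the unboosted algorithm needs $\Omega(1/\mu)$ iterations and the extrapolated algorithm needs $\Omega(1/\sqrt\mu)$. The main tool is a dimension-free proof that the line search does not jam at the kinks of the $\ell_1$ norm.

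**Keywords.** Boosted proximal difference-of-convex algorithm; Iteration complexity; Nonsmooth line search; Sparse recovery.

**2020 Mathematics Subject Classification.** 49J52, 65K05, 90C26.

## 1. INTRODUCTION

This paper deals with the difference-of-convex (DC) regularized least squares problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+\mu\psi(x),\qquad f(x):=\tfrac12\|Ax-b\|^2,\quad \psi(x):=\|x\|_1-h(x),\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $\mu>0$ and $h$ is convex. Examples are the $\ell_1$ regularizer, the $\ell_{1-2}$ regularizer $\psi(x)=\|x\|_1-\|x\|$, and the logarithmic regularizer $\psi(x)=\sum_i\varepsilon\log(1+|x_i|/\varepsilon)$. If $b=Ax^\natural$ for a sparse signal $x^\natural$, accurate recovery requires a small $\mu$, because the penalty biases the solution.

With $L=\|A\|^2$ and $\xi^k\in\partial h(x^k)$, the proximal DC algorithm (pDCA) of Gotoh et al. [1] computes
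$$y^k=\operatorname*{arg\,min}_{x}\Big\{\mu\|x\|_1+\langle\nabla f(x^k)-\mu\xi^k,x\rangle+\tfrac L2\|x-x^k\|^2\Big\}\tag{1.2}$$
and sets $x^{k+1}=y^k$. Wen et al. [2] added extrapolation to this scheme, obtaining the pDCAe. Building on the boosted DC algorithm [3, 4], Hu, Dong and Qin [5] instead added a monotone line search along $y^k-x^k$, obtaining the BpDCA.

On Gaussian instances with the $\ell_{1-2}$ and logarithmic regularizers, the BpDCA used five to six times fewer iterations than the pDCA. However, the theory in [5] assumes a differentiable convex part, which excludes $\|x\|_1$, and its rates are the same with and without the search. It therefore leaves open how much a monotone boosting step can accelerate the pDCA on (1.1).

Abbaszadehpeivasti et al. [6] proved a constant-factor gain from boosting when both DC components are smooth and strongly convex. For a nonsmooth convex part, convergence was established with a nonmonotone search in [7] and with a modified monotone search in [8]. The secant acceleration of [9] changes the search direction. We know of no earlier proof that boosting gains more than a constant factor on (1.1).

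We show that the gain can be exponential. We keep the direction of [5] and the monotonicity of $F$, and change only when and how the step length is chosen. The table summarizes Theorem 4.1. It concerns noiseless Gaussian instances with $m$ proportional to $n$, a sufficiently sparse signal, a random initial point, and $\mu\le(\delta/n)^C$. The bounds hold with high probability, and $c,C>0$ do not depend on $n,\mu,\delta$.

| Method | Root mean square error | Iterations |
|---|---|---|
| pDCA, or BpDCA with a fixed trial step | $c$ | $\Omega(1/\mu)$ |
| pDCAe with any extrapolation weights in $[0,1]$ | $c$ | $\Omega(1/\sqrt\mu)$ |
| Algorithm 1 | $\delta$ | $O(\log(1/\mu)\log(n/\delta))$ |

In particular, the choice $\mu=(\delta/n)^C$ gives $O(\log^2(n/\delta))$ iterations. The upper bound comes from Theorem 3.2, which applies to any matrix under a sharpness condition. Without sharpness, Theorem 3.1 gives an approximately critical point of $\psi$ on $\{Ax=b\}$ in $O(\log(1/\mu))$ iterations as $\mu\to0$. Both theorems require that the projection of $x^0$ onto this set have no zero entry.

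The proof has two parts. First, ordinary iterations align $y^k-x^k$ with a projected gradient of $\psi$, so a long boosting step acts as a projected gradient step. The slow drift involved is known for the $\ell_1$ problem [10]. Skipping it resembles the "kicking" of [11] and the alternation of short and long steps in [12].

Second, we must control a descent method on a nonsmooth function. Subgradient methods converge linearly on sharp convex problems [13], but they are not monotone, and gradient descent with a line search can jam at a noncritical point [14]. Asl and Overton [15] showed, for functions with a single kink, that this depends on the size of the Armijo parameter. Our main technical contribution is a counting argument that rules out jamming at $n$ interacting kinks, with constants independent of $n$.

For the $\ell_1$ problem, logarithmic complexity is also available by continuation in $\mu$ [16]. Here $\mu$ stays fixed, so the acceleration is due to boosting alone.

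Section 2 collects notation and known facts. Section 3 presents the algorithm and its complexity. Section 4 treats the Gaussian instances and proves the lower bounds.

## 2. PRELIMINARIES

Besides the Euclidean norm $\|\cdot\|$, we use the root mean square norm and its inner product,
$$|x|:=\|x\|/\sqrt n,\qquad (x,x'):=\langle x,x'\rangle/n.$$
The *margin* of $z$ is $\operatorname{mar}(z):=\min_i|z_i|$. We put $\Psi:=\psi/n$ and $\log_+s:=\max\{0,\log s\}$.

Let $\mathcal X:=\{x:Ax=b\}$. We denote by $\pi$ the orthogonal projection onto $\mathcal X$ and by $P$ the orthogonal projection onto $\ker A$. The number $\kappa$ is the ratio of $L$ to the smallest nonzero eigenvalue of $A^TA$.

Let $N_z(s)$ be the fraction of indices $i$ with $|z_i|\ge s$. For $\phi\in(0,1]$, let $Q_z(\phi)$ be the $\lceil\phi n\rceil$-th largest of the numbers $|z_i|$. Then $N_z(s)\ge\phi$ if and only if $Q_z(\phi)\ge s$. Since sorting does not increase $\ell_1$ distances,
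$$\int_0^1|Q_z(\phi)-Q_{z'}(\phi)|\,d\phi\le|z-z'|.\tag{2.1}$$

The following is Goldstein's notion of approximate stationarity [17], applied to $\psi$ on $\mathcal X$.

**Definition 2.1.** Let $r\ge0$ and $\sigma>0$. A point $z\in\mathcal X$ is *$(r,\sigma)$-critical* if the convex hull of
$$\{P\nabla\psi(z'):\ z'\in\mathcal X,\ |z'-z|\le r,\ \operatorname{mar}(z')>0\}$$
contains a vector $w$ with $|w|<\sigma$.

**Lemma 2.1.** *If $\|u\|_1/n\ge s>0$ and $|u|\le S$, then $N_u(s/2)\ge (s/(2S))^2$.*

*Proof.* By the Cauchy–Schwarz inequality, $s\le s/2+S\sqrt{N_u(s/2)}$. □

**Lemma 2.2** ([18, Chapter 9]). *Let $G\in\mathbb R^{m\times n}$, $m<n$, and $\zeta\in\mathbb R^n$ have independent standard Gaussian entries, and let $t>0$.*

(i) *With probability at least $1-2e^{-t^2/2}$, the $m$ singular values of $G$ lie in $[\sqrt n-\sqrt m-t,\sqrt n+\sqrt m+t]$.*

(ii) (Gordon's theorem) *If $T$ is a subset of the Euclidean unit sphere, then with probability at least $1-e^{-t^2/2}$,*
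$$\inf_{u\in T}\|Gu\|\ge\sqrt{m-1}-\mathbb E\sup_{u\in T}\langle\zeta,u\rangle-t.$$

## 3. THE PROXIMAL DC ALGORITHM WITH INFREQUENT BOOSTING

### 3.1. Algorithm

We make two standing assumptions.

**Assumption 1.** $A\ne0$ and $\mathcal X\neq\emptyset$.

**Assumption 2.** We have $\psi\ge0$. The function $h$ is convex, $\sqrt n$-Lipschitz for $\|\cdot\|$, and differentiable away from $0$. For some $\ell\ge0$,
$$\|\nabla h(x)-\nabla h(x')\|\le\ell\,(1+1/\|x\|)\,\|x-x'\|,\qquad\forall x,x'\ne0.$$

Assumption 2 holds for the $\ell_1$, $\ell_{1-2}$ and logarithmic regularizers with $\ell=0$, $2$ and $1/\varepsilon$, respectively. It implies that $\Psi$ is $2$-Lipschitz for $|\cdot|$ and concave on each orthant.

---

**Algorithm 1.**

**Input:** $x^0\in\mathbb R^n$, $\alpha,\beta\in(0,1)$ and $\mu\in(0,L)$. Set $\nu:=\mu/L$, $q:=\lceil2\kappa\log(1/\nu)\rceil$ and $p:=2q+1$.

**for** $k=0,1,2,\dots$ **do**

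1. Compute $y^k$ by (1.2), using a fixed element of $\partial h(0)$ if $x^k=0$. Set $d_k:=y^k-x^k$.
2. If $p$ does not divide $k+1$, set $\lambda_k:=0$ and go to Step 4.
3. Draw $U$ uniformly from $[0,1]$, independently of the past, and set $\lambda_k:=\beta^U/\nu$.
   WHILE $\lambda_k\ge1$ and $F(y^k+\lambda_kd_k)>F(y^k)-\alpha L\lambda_k\|d_k\|^2$ DO $\lambda_k:=\beta\lambda_k$.
   If $\lambda_k<1$, set $\lambda_k:=0$.
4. Set $x^{k+1}:=y^k+\lambda_kd_k$.

**end for**

---

**Remark 3.1.** There are three changes to the search of [5]. It is performed only at every $p$-th iteration. Its trial step is long and random. Its decrease condition is linear in $\lambda_k$, as in [3]. Each search makes $O(\log(1/\nu))$ trials, which need no matrix products beyond $Ay^k$ and $Ad_k$.

The optimality condition of (1.2) reads
$$d_k=-\nabla f(x^k)/L-\nu v^k,\qquad v^k\in\partial\|\cdot\|_1(y^k)-\xi^k,\qquad|v^k|\le2.\tag{3.1}$$
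The proof of [5, Proposition 3.1(i)] needs only convexity of the nonsmooth term. It gives
$$F(x^{k+1})\le F(y^k)\le F(x^k)-\tfrac L2\|d_k\|^2 .$$
Thus Algorithm 1 is always monotone and $d_k\to0$. By (3.1), each cluster point $x$ is critical for (1.1), that is, $0\in\nabla f(x)+\mu\partial\|\cdot\|_1(x)-\mu\partial h(x)$.

The iterations $jp,\dots,jp+p-1$ form *cycle $j$*. Let $U_j$ be its random number, and put
$$z^j:=\pi(x^{jp}),\qquad t_j:=\nu\lambda_{jp+p-1},\qquad w^j:=P\nabla\psi(z^j)\quad\text{if }\operatorname{mar}(z^j)>0 .$$
Then $|w^j|\le2$, and the trial values of $t_j$ are $\beta^{U_j},\beta^{U_j+1},\dots$.

For the rest of this section, assume that $\operatorname{mar}(z^0)>0$. Fix $\sigma\in(0,1]$ and $\Gamma$ with
$$\alpha+1-\beta\le\frac{\sigma^2}{200},\qquad\Gamma\ge\max\Big\{3,\ n,\ \kappa,\ \ell,\ |x^0-z^0|,\ \frac1{\operatorname{mar}(z^0)}\Big\}.\tag{3.2}$$
We analyze $K$ cycles, where
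$$K\ge\log\Gamma,\qquad\log(L/\mu)\ge C_0K.\tag{3.3}$$
In this section, the positive constants $c,C,C_0,C_1$ depend only on $\alpha,\beta,\sigma$. We take $C_0\ge100$ sufficiently large. Then $\Gamma\le\nu^{-0.01}$, and $\nu\le e^{-C_0}$ is small enough that constant and logarithmic factors can be absorbed into powers of $\nu$.

### 3.2. A cycle is a projected gradient step

If $z\in\mathcal X$, then $0\le f(x)\le Ln|x-z|^2/2$. Hence
$$z\in\mathcal X,\quad|x-z|\le\nu^{0.8}\quad\Longrightarrow\quad\Big|\frac{F(x)}{\mu n}-\Psi(z)\Big|\le\nu^{0.6}.\tag{3.4}$$

**Lemma 3.1.** *Let $y$ and $d$ be the values of $y^k$ and $d_k$ at the last iteration of cycle $j$. If $|x^{jp}-z^j|\le1/\nu$, then $|y-z^j|\le\nu^{0.98}$. If also $\operatorname{mar}(z^j)\ge\nu^{0.1}$, then $|d/\nu+w^j|\le\nu^{0.84}$.*

*Proof.* Write $X_l=x^{jp+l}$ and $v_l=v^{jp+l}$ for $0\le l\le2q$, and put $X_{2q+1}=y$. Let $u_l=X_l-\pi(X_l)$ and $M=I-A^TA/L$. By (3.1),
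$$u_{l+1}=Mu_l-\nu(I-P)v_l,\qquad P(X_{l+1}-X_l)=-\nu Pv_l.\tag{3.5}$$
On $(\ker A)^\perp$ the norm of $M$ is $1-1/\kappa$, and $(1-1/\kappa)^q\le\nu^2$. For $l\ge q$ we therefore have
$$|u_l|\le\nu+2\kappa\nu\le3\kappa\nu,\qquad|X_l-z^j|\le3\kappa\nu+2p\nu\le\nu^{0.98}.$$
This proves the first claim.

Now let $\operatorname{mar}(z^j)\ge\nu^{0.1}$. Since $\sqrt n\,\nu^{0.98}<\nu^{0.1}$, the points $X_l$ with $l\ge q$ have the same signs as $z^j$. Assumption 2 gives
$$|v_l-\nabla\psi(z^j)|\le\ell(1+\nu^{-0.1})\nu^{0.98}\le\nu^{0.86},\qquad q\le l\le2q.$$
Subtracting consecutive instances of (3.5) yields
$$u_{l+2}-u_{l+1}=M(u_{l+1}-u_l)-\nu(I-P)(v_{l+1}-v_l).$$
Iterating from $l=q$, we obtain
$$|(I-P)d|=|u_{2q+1}-u_{2q}|\le6\kappa\nu^3+2\kappa\nu^{1.86}.$$
Together with $Pd=-\nu Pv_{2q}$, this proves the second claim. □

**Lemma 3.2.** *Suppose that both hypotheses of Lemma 3.1 hold and that $|w^j|\ge\sigma$. Then:*

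(i) *$t_j\ge\nu^{0.2}$, $\ |x^{(j+1)p}-z^{j+1}|\le\nu^{0.8}$, and $|z^{j+1}-z^j+t_jw^j|\le\nu^{0.8}\le\nu^{0.6}t_j$. In particular, $|z^{j+1}-z^j|\le3t_j$.*

(ii) *$\Psi(z^j)-\Psi(z^{j+1})\ge\alpha\sigma^2t_j/2$.*

(iii) *If $t_j\le1/3$, then $\Psi(z^j)-\Psi(z^{j+1})\le\sigma^2t_j/20$.*

*Proof.* By Lemma 3.1,
$$|y+(t/\nu)d-(z^j-tw^j)|\le\nu^{0.8},\qquad 0\le t\le1.\tag{3.6}$$
Set $\Theta(t):=\Psi(z^j-tw^j)-\Psi(z^j)+\alpha t|w^j|^2$. Divide the test in Step 3 by $\mu n$, and note that $L(t/\nu)\|d\|^2/(\mu n)=t|d/\nu|^2$. By (3.4), (3.6) and Lemma 3.1, an accepted trial satisfies $\Theta(t)\le\nu^{0.5}$, and a rejected trial satisfies $\Theta(t)\ge-\nu^{0.5}$.

(i) Let $t\in[\nu^{0.2},\nu^{0.15}]$. Since $2\sqrt n\,t<\nu^{0.1}$, the points $z^j$ and $z^j-tw^j$ lie in the same orthant. Concavity gives
$$\Theta(t)\le-(1-\alpha)t\sigma^2<-\nu^{0.5},$$
so such a trial is not rejected. This interval contains a trial value because $\beta\ge1/2$. Hence $t_j\ge\nu^{0.2}$. The remaining claims follow from (3.6), since $z^j-t_jw^j\in\mathcal X$.

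(ii) The accepted trial and (i) give
$$\Psi(z^j)-\Psi(z^{j+1})\ge\alpha\sigma^2t_j-3\nu^{0.5}\ge\alpha\sigma^2t_j/2.$$

(iii) The first trial is at least $\beta>1/3$, so $t_j/\beta$ was tried and rejected. By the Lipschitz continuity of $\Psi$ and (3.2),
$$\Psi(z^j)-\Psi(z^{j+1})\le\frac{4(\alpha+1-\beta)}\beta\,t_j+3\nu^{0.5}\le\frac{\sigma^2t_j}{20}.\qquad\square$$

The random trial step keeps the entries of $z^j$ from landing too close to zero. Let $\gamma:=\log(1/\beta)\le1$. Put $\tau_{ji}:=|z_i^j/w_i^j|$ if $\operatorname{mar}(z^j)>0$ and $w_i^j\ne0$, and $\tau_{ji}:=1$ otherwise. Define
$$V_{ji}:=2\operatorname{dist}\big(U_j+\gamma^{-1}\log\tau_{ji},\ \mathbb Z\big),\qquad Y_{ji}:=\log\frac8{\gamma V_{ji}},\qquad Z_j:=\frac1n\sum_{i=1}^nY_{ji},$$
and let $B:=2\sqrt{8/\gamma}$. Note that $Y_{ji}>0$.

**Lemma 3.3.** *There is an event $\mathcal E$ of probability at least $1-2/\Gamma$ on which the following hold.*

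(i) *Every nonempty $I\subset\{0,\dots,K-1\}$ satisfies*
$$\sum_{j\in I}Z_j\le2\,\#I\,\log\frac{6BK}{\#I}+2\log\Gamma.$$

(ii) *Let $j\le K$, and suppose that none of $z^0,\dots,z^{j-1}$ is $(0,\sigma)$-critical. Then both hypotheses of Lemma 3.1 hold for cycle $j$. For every $l<j$, Lemma 3.2 applies to cycle $l$, and*
$$|z_i^{l+1}|\ge e^{-Y_{li}}|z_i^l|,\qquad i=1,\dots,n.\tag{3.7}$$

*Proof.* Conditionally on $U_0,\dots,U_{j-1}$, each $V_{ji}$ is uniform on $[0,1]$. Thus $e^{Y_{ji}/2}$ has conditional mean $B$. By convexity, $e^{Z_j/2}$ has conditional mean at most $B$.

There are at most $(3K/s)^s$ sets $I$ of size $s$. By Markov's inequality, (i) fails with probability at most
$$\sum_{s\ge1}(3K/s)^sB^s(6BK/s)^{-s}\,\Gamma^{-1}\le1/\Gamma.$$
Similarly, the bounds
$$\sum_{j<K}Y_{ji}\le0.05\log(1/\nu),\qquad i=1,\dots,n,\tag{3.8}$$
fail with probability at most $nB^K\nu^{0.025}$, which is at most $1/\Gamma$ by (3.3). Let $\mathcal E$ be the event that (i) and (3.8) hold.

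We prove (ii) by induction. The case $j=0$ follows from (3.2). Suppose that (ii) holds for some $j<K$ and that none of $z^0,\dots,z^j$ is $(0,\sigma)$-critical. Then $|w^j|\ge\sigma$, so Lemma 3.2 applies to cycle $j$.

Since $\log t_j\in-\gamma(U_j+\mathbb Z)$, we have $|\log(t_j/\tau_{ji})|\ge\gamma V_{ji}/2$. Hence $|1-t_j/\tau_{ji}|\ge\gamma V_{ji}/4$, and
$$|z_i^j-t_jw_i^j|\ge2e^{-Y_{ji}}|z_i^j|.$$
The last inequality is also true if $w_i^j=0$. By (3.8) and the induction hypothesis,
$$e^{-Y_{ji}}|z_i^j|\ge\nu^{0.05}|z_i^0|\ge\nu^{0.06}\ge\sqrt n\,\nu^{0.8}.$$
Lemma 3.2(i) now gives (3.7) for $l=j$, and both hypotheses of Lemma 3.1 for cycle $j+1$. □

### 3.3. The line search does not jam

The bound $t_j\ge\nu^{0.2}$ is far too weak for our purpose. In this subsection we show that, on average, the steps are comparable to the radius within which the current point is not critical. Throughout, we assume that $\mathcal E$ occurs and that none of $z^0,\dots,z^{K-1}$ is $(0,\sigma)$-critical. We write $N_j$ and $Q_j$ for $N_{z^j}$ and $Q_{z^j}$.

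For $0\le a<a'\le K$, the *window* $[a,a']$ consists of the cycles $a,\dots,a'-1$. Its *length* is
$$\Sigma_{a,a'}:=t_a+\dots+t_{a'-1}.$$
The window is *straight* if $\Sigma_{a,a'}\le1/3$ and every convex combination $w$ of $w^a,\dots,w^{a'-1}$ satisfies $|w|\ge\sigma$. Subwindows of straight windows are straight. Set
$$\eta:=\tfrac13(\sigma^2/240)^2,\qquad\Lambda:=\sqrt{72/\eta}.$$

A straight window moves the iterate by a fixed fraction of its length, yet by Lemma 3.2(iii) it decreases $\Psi$ very little. The next lemma shows that many entries must then cross zero and end far from it.

**Lemma 3.4.** *If $[a,a']$ is straight and has length $\Sigma$, then*
$$N_{a'}(\Sigma/\Lambda)\ge N_a(\Lambda\Sigma)+2\eta.$$

*Proof.* By Lemma 3.2(i), any two of $z^a,\dots,z^{a'}$ are within distance $3\Sigma$, and
$$|z^a-z^{a'}|\ge(\sigma-\nu^{0.6})\Sigma\ge\sigma\Sigma/2.$$
Therefore
$$\frac{\sigma^2\Sigma^2}4\le\sum_{j=a}^{a'-1}\big(|z^j-z^{a'}|^2-|z^{j+1}-z^{a'}|^2\big)\le2\sum_{j=a}^{a'-1}t_j\big[(w^j,z^j-z^{a'})+3\nu^{0.6}\Sigma\big].$$
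Since $z^j-z^{a'}\in\ker A$, some $j$ in this range satisfies
$$(\nabla\psi(z^j),z^j-z^{a'})\ge\sigma^2\Sigma/10.\tag{3.9}$$

Let $u_i:=|z_i^{a'}|$ if $z_i^j$ and $z_i^{a'}$ have opposite signs, and $u_i:=0$ otherwise. Then $|u|\le|z^j-z^{a'}|\le3\Sigma$. Moreover,
$$\langle\operatorname{sign}z^j,z^j-z^{a'}\rangle=\|z^j\|_1-\|z^{a'}\|_1+2\|u\|_1.$$
The convexity of $h$ and Lemma 3.2(iii) thus give
$$(\nabla\psi(z^j),z^j-z^{a'})\le\Psi(z^j)-\Psi(z^{a'})+\frac2n\|u\|_1\le\frac{\sigma^2\Sigma}{20}+\frac2n\|u\|_1.$$
Comparing with (3.9), we get $\|u\|_1/n\ge\sigma^2\Sigma/40$. By Lemma 2.1, at least $3\eta n$ indices satisfy $u_i\ge\sigma^2\Sigma/80\ge\Sigma/\Lambda$.

Now consider the indices with $|z_i^a|\ge\Lambda\Sigma$. Discard those for which $|z_i^j-z_i^a|$ or $|z_i^{a'}-z_i^a|$ is at least $\Lambda\Sigma/2$. By Chebyshev's inequality, at most $72n/\Lambda^2=\eta n$ are discarded. Each remaining index has $|z_i^{a'}|\ge\Sigma/\Lambda$ and $u_i=0$, so it was not counted above. Adding the two counts proves the lemma. □

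Let $I\subset\{0,\dots,K-1\}$. After removing the cycles in $I$, the remaining cycles form at most $\#I+1$ maximal windows. We call $I$ a *cut of level $\phi$* if each of these windows $[a,a']$ is straight and satisfies
$$N_a(\Lambda\Sigma_{a,a'})\ge\phi.$$
By Lemma 3.4, a cut of level $\phi>1-2\eta$ leaves no window, so it has $K$ elements.

**Lemma 3.5.** *If $I$ is a cut of level $\phi\in[0,1-2\eta]$, then there is a cut $I'$ of level $\phi+\eta$ with*
$$\#I'\le C\Big(\#I+\log\Gamma+\sum_{j\in I}Z_j\Big).$$

*Proof.* We first subdivide each window, and then pay for the new cuts with a potential.

Let $[a,a']$ be a maximal window left by $I$, and let $\Sigma$ be its length. For $a<k\le a'$ we have $N_a(\Lambda\Sigma_{a,k})\ge\phi$. Lemma 3.4 therefore gives
$$Q_k(\phi+2\eta)\ge\Sigma_{a,k}/\Lambda,\qquad a<k\le a'.\tag{3.10}$$
Put $k_0=a$. As long as possible, let $k_{l+1}$ be the first $k\in(k_l,a']$ with
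$$\Lambda\Sigma_{k_l,k}>Q_{k_l}(\phi+\eta),$$
and add cycle $k_{l+1}-1$ to the cut. Doing this in every window produces a cut $I'$ of level $\phi+\eta$.

Let $J$ be the number of cycles added in $[a,a']$. If $J\ge1$, then $\Sigma_{a,k_1}>Q_a(\phi+\eta)/\Lambda$. For $1\le l<J$, (3.10) gives
$$\Sigma_{a,k_{l+1}}\ge(1+\Lambda^{-2})\Sigma_{a,k_l}.$$
With $s:=\Sigma/\Lambda\le1$, it follows that
$$J\le C\Big(1+\log_+\frac{s}{Q_a(\phi+\eta)}\Big).\tag{3.11}$$

Define the potential
$$\Phi_j:=\int_0^{\phi+2\eta}\log\min\{1,Q_j(\phi')\}\,d\phi'.$$
The function $\chi(t):=\log\min\{1,\max\{t,s\}\}$ is $(1/s)$-Lipschitz, and it equals $\log\min\{1,t\}+\log_+(s/t)$ for $t>0$. By (3.10), $Q_{a'}\ge s$ on the interval of integration. Using (2.1) and the monotonicity of $Q_a$, we obtain
$$\begin{aligned}\Phi_{a'}=\int_0^{\phi+2\eta}\chi(Q_{a'})&\ge\int_0^{\phi+2\eta}\chi(Q_a)-\frac{3\Sigma}s\\&\ge\Phi_a+\eta\log_+\frac s{Q_a(\phi+\eta)}-3\Lambda.\end{aligned}\tag{3.12}$$

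Next, $\Phi_j$ is the maximum of $\frac1n\sum_i\omega_i\log\min\{1,|z_i^j|\}$ over all $\omega\in[0,1]^n$ with mean $\phi+2\eta$. Hence (3.7) implies $\Phi_{j+1}\ge\Phi_j-Z_j$. We use this only for $j\in I$. Since $\Phi_0\ge-\log\Gamma$ and $\Phi_K\le0$, telescoping gives
$$\sum_{[a,a']}(\Phi_{a'}-\Phi_a)\le\log\Gamma+\sum_{j\in I}Z_j,$$
where the sum runs over the maximal windows left by $I$. Summing (3.11) over these windows and using (3.12) completes the proof. □

**Proposition 3.1.** *Suppose that $\mathcal E$ occurs and that, for each $j<K$, the point $z^j$ is not $(r_j,\sigma)$-critical, where $r_j\in(0,1]$. Then there are indices $0=a_0<\dots<a_J\le K$ such that*
$$\Psi(z^{a_{l+1}})\le\Psi(z^{a_l})-\frac{\alpha\sigma^2}6r_{a_l}\quad(0\le l<J),\qquad K\le C(J+\log\Gamma).$$

*Proof.* As long as possible, let $a_{l+1}$ be the first $k\in(a_l,K]$ with $3\Sigma_{a_l,k}>r_{a_l}$. Lemma 3.2(ii) gives the stated decrease.

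Let $I_0:=\{a_1-1,\dots,a_J-1\}$. Each window left by $I_0$ starts at some $a_l$ and has length at most $r_{a_l}/3$. Its points are within distance $r_{a_l}$ of $z^{a_l}$, so it is straight by Definition 2.1. Thus $I_0$ is a cut of level $0$.

Lemma 3.5 produces cuts $I_1,I_2,\dots$ of levels $\eta,2\eta,\dots$. After at most $1/\eta$ applications, the level exceeds $1-2\eta$ and the cut has $K$ elements.

Put $J':=J+\log\Gamma$. We may assume that $J'\le K$, and we set $H:=\log(6BK/J')\ge1$. The function $s\mapsto s\log(6BK/s)$ increases on $(0,K]$. Hence Lemma 3.3(i) gives
$$\sum_{j\in I}Z_j\le4H\max\{\#I,J'\}$$
for every $I$. By Lemma 3.5,
$$\max\{\#I_{l+1},J'\}\le CH\max\{\#I_l,J'\}.$$
Consequently,
$$K/J'\le\big(C\log(6BK/J')\big)^{1/\eta}.$$
This bounds $K/J'$ by a constant depending only on $\alpha,\beta,\sigma$. □

### 3.4. Iteration complexity

Under (3.3), $K$ cycles contain $Kp\le7\kappa K\log(L/\mu)$ iterations. Our first result needs no recovery assumption.

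**Theorem 3.1.** *Let Assumptions 1 and 2 and condition (3.2) hold. There are constants $C_0,C_1$, depending only on $\alpha,\beta,\sigma$, with the following property. Let $r\in(0,1]$ and*
$$K:=\big\lceil C_1\big(\Psi(z^0)/r+\log\Gamma\big)\big\rceil.$$
*If $\log(L/\mu)\ge C_0K$, then with probability at least $1-2/\Gamma$ there are an index $k<Kp$ and an $(r,\sigma)$-critical point $z$ with $|y^k-z|\le(\mu/L)^{0.98}$.*

*Proof.* Work on $\mathcal E$, and suppose that no $z^j$ with $j<K$ is $(r,\sigma)$-critical. Since $\Psi\ge0$, Proposition 3.1 gives $J\le6\Psi(z^0)/(\alpha\sigma^2r)$ and $K\le C(J+\log\Gamma)$. This is impossible for large $C_1$. Now apply Lemmas 3.3(ii) and 3.1 to the first $(r,\sigma)$-critical point $z^j$. □

For fixed data, $r$ and $\Gamma$, this is $O(\log(1/\mu))$ iterations as $\mu\to0$. A linear rate follows from sharpness.

**Assumption 3.** There is $x^\natural\in\mathcal X$ such that every $z\in\mathcal X$ with $\Psi(z)\le\Psi(z^0)+2$ satisfies
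$$\Psi(z)-\Psi(x^\natural)\ge2\sigma|z-x^\natural|$$
and, if $\operatorname{mar}(z)>0$,
$$(\nabla\psi(z),z-x^\natural)\ge2\sigma|z-x^\natural|.$$

**Theorem 3.2.** *Let Assumptions 1–3 and condition (3.2) hold. There are constants $C_0,C_1$, depending only on $\alpha,\beta,\sigma$, with the following property. Let $\delta\in(0,1)$ and*
$$K:=\big\lceil C_1\big(\Psi(z^0)+\log(\Gamma/\delta)\big)\big\rceil.$$
*If $\log(L/\mu)\ge C_0K$, then with probability at least $1-2/\Gamma$,*
$$|x^k-x^\natural|\le\delta\qquad\text{for all }k\ge7\kappa K\log(L/\mu).$$

*Proof.* Work on $\mathcal E$. Put $R_j:=|z^j-x^\natural|$ and $r_j:=\min\{1,\sigma R_j/4\}$. Let $j_*$ be the first index with $R_j\le\sigma\delta/2$, or $\infty$ if there is none.

Let $j<\min\{j_*,K\}$ and suppose that $\Psi(z^j)\le\Psi(z^0)$. Assumption 3 applies to every $z'\in\mathcal X$ with $|z'-z^j|\le r_j$. If $\operatorname{mar}(z')>0$, it gives
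$$(P\nabla\psi(z'),z^j-x^\natural)\ge2\sigma(R_j-r_j)-2r_j\ge\sigma R_j.$$
Thus $z^j$ is not $(r_j,\sigma)$-critical. By induction, using Lemmas 3.3(ii) and 3.2(ii), this conclusion and $\Psi(z^{j+1})\le\Psi(z^0)$ hold for all $j<\min\{j_*,K\}$.

Suppose that $j_*\ge K$. For $j<K$, the gap $\Delta_j:=\Psi(z^j)-\Psi(x^\natural)$ satisfies
$$\sigma^2\delta<2\sigma R_j\le\Delta_j\le2R_j.$$
Proposition 3.1 therefore yields
$$\Delta_{a_{l+1}}\le\Delta_{a_l}-c\min\{1,\Delta_{a_l}\},\qquad 0\le l<J.$$
Since $\Delta_0\le\Psi(z^0)$, we get $J\le C(1+\Psi(z^0)+\log(1/\delta))$. For large $C_1$ this contradicts $K\le C(J+\log\Gamma)$. Hence $j_*<K$.

Let $k\ge Kp$, $z=\pi(x^k)$ and $u=x^k-z$. Lemma 3.1, (3.4) and the monotonicity of $F$ give
$$\Psi(z^{j_*})+\nu^{0.6}\ge\frac{F(x^k)}{\mu n}\ge\frac{|u|^2}{2\kappa\nu}+\Psi(z)-2|u|\ge\Psi(z)+2|u|-8\kappa\nu.$$
In particular, Assumption 3 applies to $z$. Since $\nu^{0.5}\le\sigma\delta$ for large $C_0$,
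$$2\sigma|x^k-x^\natural|\le\Psi(z)-\Psi(x^\natural)+2|u|\le2R_{j_*}+\nu^{0.5}\le2\sigma\delta.\qquad\square$$

## 4. SPARSE RECOVERY FROM GAUSSIAN MEASUREMENTS

We use the random model of [5, Section 4]. Fix $\rho,\theta\in(0,1)$ and let $m=\lfloor\rho n\rfloor$. The matrix $A$ is obtained by normalizing the columns of a standard Gaussian matrix $G$. The signal $x^\natural$ is fixed, has at most $\theta n$ nonzero entries, and satisfies $|x^\natural|\le1$. We set $b=Ax^\natural$ and draw $x^0$ uniformly from $(0,1)^n$, independently of $G$.

The $\ell_1$ phase transition is located at [19]
$$\rho_*(\theta):=\inf_{\tau\ge0}\Big\{\theta(1+\tau^2)+(1-\theta)\,\mathbb E(|\zeta_1|-\tau)_+^2\Big\},$$
where $\zeta_1$ is standard Gaussian.

**Theorem 4.1.** *Suppose that one of the following holds:*

(a) *$\psi$ is the $\ell_1$ or $\ell_{1-2}$ regularizer, and $\rho>\rho_*(\theta)$;*

(b) *$\psi$ is the logarithmic regularizer with a fixed $\varepsilon>0$, and $\theta\le\theta_0$, where $\theta_0=\theta_0(\rho,\varepsilon)>0$ is sufficiently small.*

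*Then there are $\alpha,\beta\in(0,1)$ and $c,C>0$, depending only on $\rho,\theta$ and, in case (b), on $\varepsilon$, with the following property. For each $\delta\in(0,1)$ and $0<\mu\le(\delta/n)^C$, the statements below hold with probability at least $1-C/n$.*

(i) *Algorithm 1 satisfies $|x^k-x^\natural|\le\delta$ for all $k\ge C\log(1/\mu)\log(n/\delta)$.*

(ii) *Every iteration $x^{k+1}=y^k+\lambda_kd_k$ with $0\le\lambda_k\le\bar\lambda$ satisfies $|x^k-x^\natural|\ge c$ for all $k\le c/((1+\bar\lambda)\mu)$. This includes the pDCA and the BpDCA with trial step $\bar\lambda$.*

(iii) *The pDCAe with any extrapolation weights in $[0,1]$ satisfies $|x^k-x^\natural|\ge c$ for all $k\le c/\sqrt\mu$.*

*Proof.* We may assume that $n$ is large. Each of the finitely many events used below fails with probability $O(1/n)$.

Write $A=GW^{-1}/\sqrt m$, where $W$ is diagonal and contains the column norms of $G$ divided by $\sqrt m$. By concentration of these norms, $\|W-I\|$ is smaller than any prescribed positive constant. Lemma 2.2(i) gives $1\le L\le C$ and $\kappa\le C$. Also, $\ker A=W\ker G$.

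*The initial point.* Since $z^0=Px^0+(I-P)x^\natural$, we have $\Psi(z^0)\le|z^0|\le2$ and $|x^0-z^0|\le2$.

A uniformly chosen Euclidean unit vector $u\in\ker G$ is uniform on the whole sphere. Hence $\operatorname{mar}(u)\ge n^{-5/2}$ with probability $1-O(1/n)$, and then
$$P_{ii}\ge (Wu)_i^2/\|Wu\|^2\ge cn^{-5}.$$
Given $A$, the variable $z_i^0$ has density at most $1/P_{ii}$. A union bound gives $\operatorname{mar}(z^0)\ge n^{-8}$, so we can take $\Gamma=n^8$.

*Assumption 3 in case (a).* We use the Gaussian width argument of [20] with some slack. Let $\mathcal S:=\partial\|\cdot\|_1(x^\natural)$ and $D(u):=\max_{s\in\mathcal S}\langle s,u\rangle$. For $c_0\in(0,1]$, put
$$T:=\{u:\|u\|=1,\ D(u)\le c_0\sqrt n\}.$$
Every $u\in T$ satisfies
$$\langle\zeta,u\rangle\le\operatorname{dist}(\zeta,\tau\mathcal S)+\tau c_0\sqrt n,$$
where the distance is Euclidean. Its mean square is at most $n$ times the expression in braces defining $\rho_*(\theta)$. We can therefore choose $\tau$, and then $c_0$, so that $\mathbb E\sup_{u\in T}\langle\zeta,u\rangle\le(\sqrt\rho-c)\sqrt n$.

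By Lemma 2.2(ii), $\ker G$ does not meet $T$. As $D$ is $\sqrt n$-Lipschitz, the bound $\|W-I\|\le c_0/4$ gives
$$D(u)\ge\tfrac12c_0\sqrt n\,\|u\|,\qquad\forall u\in\ker A.\tag{4.1}$$
For $z\in\mathcal X$ and $u=z-x^\natural$, convexity yields
$$\langle\operatorname{sign}z,u\rangle\ge\|z\|_1-\|x^\natural\|_1\ge D(u).$$
Passing from the $\ell_1$ to the $\ell_{1-2}$ regularizer changes each of the first two quantities by at most $\|u\|$. Thus Assumption 3 holds with $\sigma=c_0/8$ for large $n$.

*Assumption 3 in case (b).* Apply (4.1) with the zero signal, for which $\rho_*(0)=0$. This gives $\|u\|_1/n\ge c_1|u|$ on $\ker A$, where $c_1=c_1(\rho)\in(0,1]$.

Let $z\in\mathcal X$, $u=z-x^\natural\ne0$ and $\theta\le c_1^2/8$. By Lemma 2.1, at least $c_1^2n/8$ indices outside the support of $x^\natural$ satisfy $|z_i|\ge c_1|u|/2$. With $g(t):=\varepsilon\log(1+t/\varepsilon)$, it follows that
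$$\Psi(z)\ge\tfrac18c_1^2\,g(c_1|u|/2).$$
Hence $\Psi(z)\le4$ implies $|u|\le R$ for some $R=R(\rho,\varepsilon)$.

We have $g(t)\ge tg'(t)=t/(1+t/\varepsilon)$, and the last function increases in $t$. Since $0\le g'\le1$, the support of $x^\natural$ contributes at least $-\sqrt\theta\,|u|$ to each left-hand side in Assumption 3. Both left-hand sides are therefore at least
$$\Big(\frac{c_1^3}{16(1+R/\varepsilon)}-\sqrt\theta\Big)|u|.$$
This proves Assumption 3 when $\theta_0$ is small.

*Proof of (i).* Take $\alpha=1-\beta=\sigma^2/400$ in Theorem 3.2. Then $K=O(\log(n/\delta))$. The condition $\log(L/\mu)\ge C_0K$ follows from $\mu\le(\delta/n)^C$ for large $C$.

*Proof of (ii) and (iii).* Given $A$, the variable $\|P(x^0-x^\natural)\|$ has second moment at least $(n-m)/12$. Its variance is at most $1$, by the Poincaré inequality on the cube. Chebyshev's inequality gives $|P(x^0-x^\natural)|\ge c_2$ for some $c_2=c_2(\rho)>0$. Thus
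$$|x^k-x^\natural|\ge c_2-|P(x^k-x^0)|.$$
Since $P\nabla f=0$, (3.1) gives $|P(x^k-x^0)|\le2\nu(1+\bar\lambda)k$ in case (ii).

The pDCAe starts with $x^{-1}=x^0$ and takes its proximal gradient step from $x^k+\omega_k(x^k-x^{k-1})$, where $\omega_k\in[0,1]$. The same calculation gives
$$|P(x^{k+1}-x^k)|\le|P(x^k-x^{k-1})|+2\nu.$$
Hence $|P(x^k-x^0)|\le\nu k(k+1)$. Both claims follow from $\nu\le\mu$. □

**Remark 4.1.** The problem sizes in [5] have $\rho=120/512>0.23$ and $\theta=20/512$. Taking $\tau=3/2$ gives $\rho_*(\theta)<0.18$. These ratios are thus covered by case (a), although the value of $\mu$ used there is not.

**Remark 4.2.** For a given $\mu$, Theorem 4.1 certifies fast convergence down to the error $n\mu^{1/C}$. It does not bound the remaining time needed to approach a critical point of $F$. The constants obtained from Proposition 3.1 are independent of the dimension but very large, so the result concerns the order of complexity and does not predict running times at moderate $\mu$.

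## REFERENCES

[1] J. Gotoh, A. Takeda, K. Tono, DC formulations and algorithms for sparse optimization problems, Math. Program. 169 (2018), 141–176.

[2] B. Wen, X. Chen, T.K. Pong, A proximal difference-of-convex algorithm with extrapolation, Comput. Optim. Appl. 69 (2018), 297–324.

[3] F.J. Aragón Artacho, R.M.T. Fleming, P.T. Vuong, Accelerating the DC algorithm for smooth functions, Math. Program. 169 (2018), 95–118.

[4] F.J. Aragón Artacho, P.T. Vuong, The boosted difference of convex functions algorithm for nonsmooth functions, SIAM J. Optim. 30 (2020), 980–1006.

[5] Z. Hu, Q.-L. Dong, X. Qin, The boosted proximal difference-of-convex algorithm, J. Appl. Numer. Optim. 5 (2023), 255–269.

[6] H. Abbaszadehpeivasti, E. de Klerk, A. Taylor, On the convergence rate of the boosted difference-of-convex algorithm (DCA), arXiv:2510.16569.

[7] O.P. Ferreira, E.M. Santos, J.C.O. Souza, A boosted DC algorithm for non-differentiable DC components with non-monotone line search, Comput. Optim. Appl. 88 (2024), 783–818.

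[8] Z. Li, T. Qi, T. Zeng, An improved boosted DC algorithm for nonsmooth functions with applications in image recovery, arXiv:2602.04237.

[9] N.T. An, Secant acceleration of DC iterations, arXiv:2612.00895.

[10] S. Tao, D. Boley, S. Zhang, Local linear convergence of ISTA and FISTA on the LASSO problem, SIAM J. Optim. 26 (2016), 313–336.

[11] S. Osher, Y. Mao, B. Dong, W. Yin, Fast linearized Bregman iteration for compressive sensing and sparse denoising, Commun. Math. Sci. 8 (2010), 93–111.

[12] D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.

[13] J.L. Goffin, On convergence rates of subgradient optimization methods, Math. Program. 13 (1977), 329–347.

[14] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, Math. Program. Study 3 (1975), 145–173.

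[15] A. Asl, M.L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions, Optim. Methods Softw. 35 (2020), 223–242.

[16] L. Xiao, T. Zhang, A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim. 23 (2013), 1062–1091.

[17] A.A. Goldstein, Optimization of Lipschitz continuous functions, Math. Program. 13 (1977), 14–22.

[18] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, New York, 2013.

[19] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014), 224–294.

[20] V. Chandrasekaran, B. Recht, P.A. Parrilo, A.S. Willsky, The convex geometry of linear inverse problems, Found. Comput. Math. 12 (2012), 805–849.
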